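# The Price of a Worst-Case Guarantee in Learned Routing

Claude

*Autonomous unpublished manuscript*

**Abstract–** Learned traffic engineering seeks the routing with the lowest expected maximum link utilization (MLU). Operators also want a guarantee on traffic that the learner has never seen. We prove that in general undirected networks these two goals cannot be reconciled up to a constant factor, even for a very weak guarantee. For every fixed $\varepsilon\in(0,1)$ and all large $n$, we construct an $n$-node network and a demand distribution on which one fixed routing always has MLU at most 1. Yet every $n^{1-\varepsilon}$-competitive routing has expected MLU $\Omega(\sqrt{\varepsilon\log n/\log\log n})$. A variant gives the same bound when sources may react to their own current traffic.

Routing for a single forecast behaves differently. In every undirected network, with a free choice of paths and for fixed $k$ and $\varepsilon$, some routing is within a factor $2k-1+\varepsilon$ of optimal on the forecast and is $O(n^{1/k}\log n)$-competitive. For fixed routings this trade-off is tight up to the logarithm when $k=1,2,3,5$, and for every $k$ under Erdős's girth conjecture.

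## 1 Introduction

A traffic engineering (TE) system must choose routes before it knows the demands. One approach forecasts a demand matrix and optimizes for it. Another, oblivious routing, ignores the data and optimizes for the worst case. Räcke [3] showed that every undirected network has a routing that is *$O(\log n)$-competitive*, that is, within that factor of the optimal MLU on every demand matrix.

Perry et al. [1] argued for a third approach. Their system, DOTE, trains a model to minimize expected MLU directly, with no forecast. They proved that an idealized form of training converges to the optimum, and found that the trained model nearly matches an omniscient oracle on real traces. Their theorem covers only the training distribution. Later work found inputs on which such a model performs poorly [6] and added penalties to make it more robust [5].

One would like a general remedy: give up a constant factor in expected MLU, and get a reasonable competitive ratio in return. COPE [2] proposed optimizing under such a constraint in 2006. To our knowledge, it has remained open whether a constant factor always suffices, even for a ratio as large as $n^{0.99}$.

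We show that it always suffices for a forecast and can fail for a distribution.

- **Direct optimization cannot always be made safe at constant cost.** On some sparse undirected networks, requiring ratio $n^{1-\varepsilon}$ raises the best expected MLU by a factor $\Omega(\sqrt{\varepsilon\log n/\log\log n})$ (Theorem 1). The bound concerns the routings themselves, so no architecture, regularizer, tunnel selection or post-processing avoids it.

- **Reacting at the ingress does not help.** On a related distribution, the bound holds even if each source sees all of its own current demands before it splits them (Theorem 2).

- **For a forecast, the trade-off is that of graph spanners.** A loss of $2k-1+\varepsilon$ buys ratio $O_{k,\varepsilon}(n^{1/k}\log n)$ in every undirected network (Theorem 3). Any constant loss below $2k+1$ can force ratio $\Omega(n^{1/k})$, provided the girth conjecture holds for $k$ (Theorem 4).

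Räcke's routing shows that the loss in Theorem 1 is at most $O(\log n)$. The worst-case price of the guarantee is therefore $(\log n)^{\Theta(1)}$. We do not determine the exponent. We do show that raising it above $1/2$ with traffic among few sites, as in our construction, would improve the known lower bound for a classical Lipschitz extension problem (Proposition 5).

## 2 Motivation and Key Insights

### 2.1 Why a Guarantee Costs Something

Take a complete network with unit capacities, and a forecast of one unit of traffic between the ends of each link. Direct routing has MLU 1. Now suppose that a single pair sends $n-1$ units and all others are idle. The network can carry this surge at MLU 1, but direct routing gives MLU $n-1$.

Spreading each pair over its two-hop paths absorbs the surge and roughly doubles the MLU on the forecast. The question is whether spreading can always be this cheap.

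### 2.2 For a Forecast, Path Lengths Matter

By duality, near-optimal routing of one matrix amounts to using near-shortest paths under suitable link prices. It does not matter which near-shortest paths are used.

We can therefore make all traffic that leaves a cluster of nodes choose from a short menu of paths. In any feasible matrix, the capacity of the cluster's boundary bounds the load on each menu entry. Short menus thus give a good competitive ratio, and distance oracles [10] supply short menus with low stretch.

### 2.3 For a Distribution, Link Sharing Matters

Direct optimization can also exploit correlations, by putting pairs on the same link when few of them peak together. Moving them to other paths of the same length can destroy this benefit.

**Many backbones, wired differently.** Our network consists of many parallel backbones joining the same hubs. All follow the same map, but each connects its links differently at the junctions. Every pair has a home backbone. Changing backbones requires a detour through a hub, over links of small capacity.

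**Safety forces traffic to leave home.** To survive a surge, a pair must send most of its traffic through other backbones. To remain efficient, that traffic must rarely change backbones. It must therefore visit a host that is wired like its home along a long stretch of the route.

**The guests of one host can peak together.** We choose the wirings so that, in each backbone, very few pairs fit any given host. All of these pairs can peak at once without overloading their homes. If they have been moved, they overload the host.

## 3 TE with a Worst-Case Guarantee

### 3.1 Modeling WAN TE

**Network.** A network is a connected undirected graph $G=(V,E,c)$ with $n$ nodes and positive capacities. Both directions of a link share its capacity. Logarithms are base 2.

**TE configurations.** A configuration $\mathcal R$ gives each ordered pair $(u,v)$ a probability distribution over simple $u$–$v$ paths. All such paths are allowed as tunnels.

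**Optimization objective.** For a demand matrix $D\ge0$, let $f_e(\mathcal R,D)$ be the total traffic on link $e$. Define
$$\mathcal L(\mathcal R,D)=\max_e \frac{f_e(\mathcal R,D)}{c_e},\qquad \mathrm{OPT}(D)=\min_{\mathcal R}\mathcal L(\mathcal R,D).$$
Direct optimization minimizes $\mathbb E_{D\sim P}\,\mathcal L(\mathcal R,D)$ for a distribution $P$. Prediction-based TE minimizes $\mathcal L(\mathcal R,\hat D)$ for a forecast $\hat D$.

**Guarantees.** A configuration is *$\beta$-competitive* if $\mathcal L(\mathcal R,D)\le\beta\,\mathrm{OPT}(D)$ for all $D$.

An *ingress-adaptive policy* lets each source $u$ choose its path distributions as an arbitrary function of the current row $D_{u,\cdot}$. It is *$\beta$-safe* if its MLU is at most $\beta$ whenever $\mathrm{OPT}(D)\le1$. For a fixed configuration, $\beta$-safe and $\beta$-competitive mean the same.

### 3.2 The Price for Direct Optimization

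**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$, there are a network with $n$ nodes and $O(n)$ links and a finitely supported distribution $P$ such that:*

1. *One single-path configuration $\mathcal R^*$ has MLU at most 1 on every matrix in the support of $P$.*
2. *Every $n^{1-\varepsilon}$-competitive configuration $\mathcal R$ satisfies*
$$\mathbb E_{D\sim P}\,\mathcal L(\mathcal R,D)\ \ge\ c_0\sqrt{\frac{\varepsilon\log n}{\log\log n}}. \tag{1}$$

*Moreover, $P$ gives probability $1-1/\log n$ to one matrix, and (1) needs competitiveness only on matrices with a single nonzero entry.*

Thus, on this network, every configuration that comes near the optimum of the training objective is a factor $n^{1-\varepsilon}$ from optimal on the traffic of some single pair. The guarantee is nearly the weakest that says anything there, since every configuration on this network is $n$-competitive (§A.1).

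If the matrices of successive epochs are drawn independently from $P$, history says nothing about the next one. So (1) also applies to any map from histories to $n^{1-\varepsilon}$-competitive configurations.

**Can the sources catch the surge?** For a forecast with $\mathrm{OPT}(\hat D)\le1$, they can. Each pair routes up to its forecast volume optimally and sends the excess by Räcke's routing. This policy is optimal on $\hat D$ and $O(\log n)$-safe. Distributions admit no such remedy.

**Theorem 2.** *On the network of Theorem 1 there is a distribution over 0/1 matrices, each with at most one nonzero entry per row, such that:*

1. *One single-path configuration has MLU at most 1 on the whole support.*
2. *Every $n^{1-\varepsilon}$-safe ingress-adaptive policy has expected MLU at least the right side of (1).*

Both theorems are proved in Appendix A.

### 3.3 The Price for Demand Prediction

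**Theorem 3.** *For every network, forecast $\hat D$, integer $k\ge1$ and $\varepsilon\in(0,1]$, some configuration $\mathcal R$ satisfies*
$$\mathcal L(\mathcal R,\hat D)\le(2k-1+\varepsilon)\,\mathrm{OPT}(\hat D)$$
*and is $O(k^4\varepsilon^{-2}n^{1/k}\log n)$-competitive.*

Minimizing the MLU of $\hat D$ subject to a competitive ratio is a linear program of polynomial size [2, 4]. Theorem 3 bounds the value of that program.

**Theorem 4.** *Let $k,\lambda\ge1$ be integers, and suppose that some $n$-vertex graph has at least $\lambda n$ edges and girth at least $2k+2$. Then there are a unit-capacity network with at most $n$ nodes and a forecast $\hat D$ such that, for every $\varepsilon>0$, any configuration with*
$$\mathcal L(\mathcal R,\hat D)\le(2k+1-\varepsilon)\,\mathrm{OPT}(\hat D)$$
*has competitive ratio at least $\varepsilon\lambda/(2k)$.*

Erdős's girth conjecture [12] asserts that $\lambda=\Omega(n^{1/k})$ is possible. It is known for $k=1,2,3,5$ (see [10]). Whenever it holds, for each fixed loss strictly between $2k-1$ and $2k+1$, the best ratio achievable on all networks is $n^{1/k}$ up to a factor $O(\log n)$. The proofs are in Appendix B.

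For example, a loss of 3.01 on any forecast buys ratio $O(\sqrt n\log n)$. For distributions, no constant loss buys even $n^{0.99}$.

### 3.4 On Improving the Lower Bound

Let $\mathrm{ae}(T)$ be the least $Q$ such that every 1-Lipschitz map from at most $T$ points of a metric space into a Banach space has a $Q$-Lipschitz extension to the whole metric space. Naor and Rabani [18] proved $\mathrm{ae}(T)=\Omega(\sqrt{\log T})$, and Lee and Naor [17] proved $\mathrm{ae}(T)=O(\log T/\log\log T)$.

Fix $T\ge2$ nodes, called *sites*. A pair is *site-to-site* if each of its ends is a site or a leaf attached to a site.

**Proposition 5.** *For every network with $T$ sites and every configuration $\mathcal R$, there is an $O(T^6\log n)$-competitive configuration $\mathcal R'$ such that*
$$\mathcal L(\mathcal R',D)\le(\mathrm{ae}(T)+2)\,\mathcal L(\mathcal R,D)$$
*for every $D$ supported on site-to-site pairs.*

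The proof is in Appendix C. The traffic in Theorem 1 is site-to-site with $T\le n^{\varepsilon/4}$. For $\varepsilon<2/5$, a lower bound of $\omega(\sqrt{\log n})$ on any such instances would imply $\mathrm{ae}(T)=\omega(\sqrt{\log T})$.

## 4 Limitations and Future Research

**The exponent.** For distributions, the worst-case loss at ratio $n^{1-\varepsilon}$ lies between $\Omega_\varepsilon(\sqrt{\log n/\log\log n})$ and $O(\log n)$. Proposition 5 explains the difficulty of improving the lower bound only when there are few sites.

**Production networks.** The lower bounds are asymptotic and use constructed networks with high-degree hubs. They do not show that a deployed WAN pays a large price. They show that a constant-loss theorem needs an assumption on the topology or on the traffic. Independence between pairs is a natural assumption to study.

**Tunnels.** The lower bounds hold for every choice of tunnels. Theorem 3 and Proposition 5 choose their own tunnels, and need not hold for a set fixed in advance.

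**Feedback.** Theorem 2 does not cover sources that observe link loads or each other's demands during the epoch.

## 5 Related Work

**Learned TE.** Our model and objective come from [1], whose motivating example already shows the value of exploiting correlated demands. Other learned systems include Teal [7], FIGRET [5] and LMTE [8]. Namyar et al. [6] search for bad inputs to learned TE. Theorem 1 shows that on some networks such inputs exist for every configuration that performs well in expectation.

**Oblivious routing and COPE.** COPE [2] is the closest formulation to ours. It optimizes over predicted matrices subject to a bound on the competitive ratio, and evaluates the trade-off empirically. The proof of Theorem 3 follows Räcke's reduction [3] from congestion to distances, and combines the tree embeddings of [9] with the labels of Thorup and Zwick [10]. Theorem 4 adapts the standard girth argument for spanners [23]. Hop-constrained oblivious routing [22] also controls length and congestion together, with polylogarithmic loss in both.

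**Flow sparsifiers.** The balance in our construction between thin access links and long cycles comes from the expander instance for 0-extension [13] and its later uses [14, 18]. Makarychev and Makarychev [15] linked sparsifiers to Lipschitz extension, and Proposition 5 uses their idea. They also proved a lower bound of $\Omega(\sqrt{\log T/\log\log T})$ for flow sparsifiers on the $T$ terminals alone. Chen, Tan and Yang [16] proved $\Omega((\log T)^{0.3})$ for contraction-based sparsifiers with a limited number of extra nodes.

These bounds do not directly apply here, because a competitive configuration may use every node of the original network. Our new ingredient is a family of backbones that are too different to stand in for one another.

**Algorithms with predictions.** Trade-offs between following advice and surviving its failure go back to [19]. Recent work studies them for robust scheduling [20] and congestion games [21].

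## 6 Conclusion

In undirected networks, routing for one forecast can attain any fixed polynomial competitive ratio at constant cost, with a trade-off governed by girth. Routing for a distribution cannot always do so. The correlations that direct optimization exploits can tie each pair to a narrow route, and even a very weak guarantee then costs a polylogarithmic factor.

# Appendix

## A Lower Bounds for Distributions

Fix $\varepsilon$ and let $n$ be large. Set
$$g=\Big\lfloor\frac{\varepsilon\log n}{20}\Big\rfloor,\quad r=\lceil8\log\log n\rceil,\quad \alpha=\Big\lfloor\sqrt{\frac g{64r}}\Big\rfloor,\quad h=12\alpha r,$$
$$M=\lfloor n^{1-\varepsilon/2}\rfloor,\quad z=\lceil4\log n\rceil,\quad \kappa=\lceil\log^4n\rceil,\quad \beta=n^{1-\varepsilon}.$$
For large $n$ we have $\alpha\ge1$, $2^{r-1}\ge z$, and
$$5\alpha h<g,\qquad \kappa hz2^{1-r}\le1,\qquad \beta h^2\le M. \tag{2}$$

### A.1 The Network

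**The map.** By Erdős and Sachs [11], there is a connected 32-regular graph $B$ of girth at least $g$ with $T\le32^g\le n^{\varepsilon/4}$ vertices. Orient it along an Euler tour, so that every vertex has 16 incoming and 16 outgoing edges.

At each vertex, give the incoming edges labels $\mathrm{in}(e)\in\mathbb Z_8$, using each label twice. Give the outgoing edges labels $\mathrm{out}(e)$ in the same way. The orientation serves only to define demands. Traffic may cross any link in either direction.

**Backbones.** A word $\mu\in\mathbb Z_8^{V(B)}$ defines a backbone $H_\mu$. Its nodes, called *switches*, are the triples $(\mu,v,i)$ with $v\in V(B)$ and $i\in\mathbb Z_8$. Each edge $e=(v,w)$ of $B$ gives one *trunk*
$$(\mu,v,\mathrm{out}(e))\ \longrightarrow\ (\mu,w,\mathrm{in}(e)+\mu(w)).$$
Every switch has two incoming and two outgoing trunks. The switch $(\mu,v,i)$ *lies over* $v$, and the trunks of $H_\mu$ project bijectively onto the edges of $B$. If $e$ enters $w$ and $e'$ leaves $w$, then
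$$\text{the trunks of $e$ and $e'$ meet in }H_\mu\iff \mu(w)=\mathrm{out}(e')-\mathrm{in}(e). \tag{3}$$

**Lemma 1.** *There is a set $C$ of $M$ words with the following property. Let $\mu\ne\nu$ be in $C$, and let $u$ be a switch of $H_\mu$. Of the $2^{r-1}$ directed walks with $r$ switches that start at $u$, fewer than $z$ lie entirely over $\{v:\mu(v)=\nu(v)\}$. The same holds for walks that end at $u$.*

*Proof.* Choose $M$ words independently and uniformly. Consider two of them, $\mu$ and $\nu$. Condition on $\mu$, and fix $u$ and a direction.

The walks from $u$ with at most $r$ switches form a binary tree. They project to distinct non-backtracking walks in $B$. Since $2r<g$, the nodes of the tree lie over distinct vertices. Hence $\nu$ agrees with $\mu$ at each node independently, with probability $1/8$.

If $z$ of the full walks agree throughout, then some subtree with $z$ nodes that contains the root agrees throughout. There are at most $4^z$ such subtrees, so this has probability at most $2^{-z}\le n^{-4}$. There are at most $16TM^2<n^4$ choices of the two words, the switch and the direction, so some outcome has no bad event. Its words are distinct because $2^{r-1}\ge z$. ∎

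**Assembly.** The network consists of the following parts.

- The backbones $H_\mu$, $\mu\in C$. Each trunk has capacity $h2^{h-1}$.
- A *hub* for each $v\in V(B)$. It is joined to every switch over $v$ by a *ramp* of capacity $2^{h+1}$.
- At each hub $b$, a *sink leaf* $(\mu,b)$ for every $\mu\in C$.
- At each hub, $J=M2^{h+4}$ *source leaves*, used only for Theorem 2.

This gives at most $TM2^{h+5}\le32n^{1-\varepsilon/5}\le n$ nodes. Attach further leaves to a hub to reach exactly $n$. All leaf links have capacity $n$. There are $O(n)$ links.

Put $N=8TM2^h$. There are $8TM$ ramps and $16TM$ trunks, so
$$\text{total ramp capacity}=2N,\qquad\text{total trunk capacity}=hN. \tag{4}$$

Every configuration on this network is $n$-competitive. Indeed, the loads on leaf links do not depend on the configuration. If $\mathrm{OPT}(D)\le1$, the demand that needs any other link totals at most $(h+2)N$. Each such link has capacity at least $2^{h+1}$, so its utilization is at most $4TM(h+2)\le n$.

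### A.2 The Traffic

A *route* is a directed walk $p$ with $h$ trunks in some $H_\mu$, which we call its *home*. There are $N$ routes. Each projects to a simple path in $B$, say from $a$ to $b$.

The *pair of $p$* has the hub $a$ as its source and the leaf $(\mu,b)$ as its destination. Distinct routes have distinct pairs, since $2h<g$. The configuration $\mathcal R^*$ sends this pair over a ramp, along $p$, over a ramp, and to the leaf. Other pairs use arbitrary single paths.

A route with home $H_\mu$ *fits* a word $\nu\in C\setminus\{\mu\}$ if $\mu$ and $\nu$ agree on $2r$ consecutive vertices of its projection. Define three kinds of matrices:

- $U$ has demand 1 on the pair of every route.
- $D^\nu$ has demand $\kappa$ on the pair of every route that fits $\nu$.
- The surge $S^p$ has demand $M2^{h+1}$ on the pair of $p$ alone.

The distribution $P$ returns $U$ with probability $1-1/\log n$. Otherwise it returns $D^\nu$ for a uniform $\nu\in C$.

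**Lemma 2.** *The configuration $\mathcal R^*$ has MLU at most 1 on $U$ and on every $D^\nu$.*

*Proof.* A trunk is the $i$-th trunk of exactly $2^{h-1}$ routes, for each $1\le i\le h$. A switch starts $2^h$ routes and ends $2^h$ routes. So $U$ fills every trunk and ramp exactly.

For $D^\nu$, the routes of $H_\nu$ carry nothing. Let $\mu\neq\nu$, and let $u_0,\dots,u_h$ be a uniform route of $H_\mu$ with a prescribed trunk $(u_{i-1},u_i)$. The part from $u_i$ on is a uniform forward walk. The part up to $u_{i-1}$ is a uniform backward walk.

Any window of $2r$ consecutive indices contains $r$ consecutive indices in one of these two parts. Condition on the walk up to the first of these $r$ switches, in that part's direction. By Lemma 1, all $r$ lie over the agreement set with probability at most $z2^{1-r}$. There are at most $h$ windows, so by (2) the route fits $\nu$ with probability at most $1/\kappa$.

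The same argument applies when $u_0$ or $u_h$ is prescribed. Hence $D^\nu$ loads no trunk or ramp more than $U$ does. Finally, each sink leaf receives its traffic through eight ramps, so its load is at most $8\cdot2^{h+1}\le n$. ∎

**Lemma 3.** *$\mathrm{OPT}(S^p)\le1$ for every route $p$.*

*Proof.* In each backbone, send $2^{h+1}$ units along the trunks that lie over the projection of $p$. When two consecutive trunks do not meet, connect them through the hub. No ramp or trunk is used twice, and each has capacity at least $2^{h+1}$. The leaf link carries $M2^{h+1}\le n$. ∎

### A.3 Safe Configurations Overload a Host

**Lemma 4.** *Suppose that $\mathcal L(\mathcal R,U)\le\alpha$ and that $\mathcal L(\mathcal R,S^p)\le\beta$ for every route $p$. Then*
$$\frac1M\sum_{\nu\in C}\mathcal L(\mathcal R,D^\nu)\ge\frac{\kappa}{4h}.$$

*Proof.* Choose a uniform route $p$. Then choose a path $q$ from the distribution that $\mathcal R$ gives to the pair of $p$. Deleting the hubs and the final leaf breaks $q$ into *excursions*. Each is a simple path in one backbone, entered and left by a ramp.

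*Step 1: $q$ is often short and away from home.* By (4) and $\mathcal L(\mathcal R,U)\le\alpha$, the expected number of excursions is at most $\alpha$, and the expected number of trunks is at most $\alpha h$.

For fixed $p$, the bound on $S^p$ shows that $q$ uses a given trunk with probability at most
$$\frac{\beta h2^{h-1}}{M2^{h+1}}=\frac{\beta h}{4M}.$$
By (2), $q$ uses some trunk of $p$ with probability at most $1/4$. Markov's inequality now shows that, with probability at least $1/4$, all of the following hold:

- (a) $q$ has at most $4\alpha$ excursions.
- (b) $q$ has at most $4\alpha h$ trunks.
- (c) $q$ uses no trunk of $p$.

*Step 2: in this event, $q$ uses a trunk of some $H_\nu$ such that $p$ fits $\nu$.* By (b) and (2), the projections of $p$ and $q$ together have fewer than $g$ edges. Their union is therefore a tree. They have the same endpoints, so the projection of $q$ covers all $h$ edges of the projection of $p$.

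The trunks of one excursion project to distinct edges. Each excursion thus projects to a simple path in the tree, and this path meets the projection of $p$ in a subpath. By (a), some excursion covers at least $h/(4\alpha)=3r\ge2r+1$ consecutive edges of the projection of $p$.

Let this excursion lie in $H_\nu$, and let $H_\mu$ be the home of $p$. By (c), $\nu\ne\mu$. At each inner vertex of the common subpath, the two consecutive trunks meet both in $H_\mu$ and in $H_\nu$. By (3), the words agree at that vertex. There are at least $2r$ such vertices, so $p$ fits $\nu$.

*Step 3: counting.* The pair of a route that fits $\nu$ has demand $\kappa$ in $D^\nu$. Steps 1 and 2 therefore give
$$\sum_{\nu\in C}\ \sum_{e\text{ trunk of }H_\nu}f_e(\mathcal R,D^\nu)\ \ge\ \frac{\kappa N}4 .$$
The trunks of one backbone have total capacity $hN/M$. So the left side is at most $(hN/M)\sum_\nu\mathcal L(\mathcal R,D^\nu)$. ∎

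**Proof of Theorem 1.** Part 1 is Lemma 2. Let $\mathcal R$ be $\beta$-competitive on matrices with a single nonzero entry. By Lemma 3, $\mathcal L(\mathcal R,S^p)\le\beta$ for all $p$.

If $\mathcal L(\mathcal R,U)>\alpha$, the expected MLU is at least $\alpha/2$. Otherwise, Lemma 4 and $h\le\log n$ show that it is at least
$$\frac{\kappa}{4h\log n}\ge\frac{\log^2n}4\ge\frac\alpha2 .$$
For large $n$, $\alpha/2\ge c_0\sqrt{\varepsilon\log n/\log\log n}$ with an absolute constant $c_0$. ∎

### A.4 Ingress-Adaptive Policies

**Proof of Theorem 2.** Let $D$ be one of the matrices $U$, $D^\nu$, $S^p$. It is integral, and the demand leaving each hub is at most $J$. For $U$ and $D^\nu$ this follows from Lemma 2, since the ramps at a hub have total capacity $J$.

Form a random matrix $\tilde D$ as follows. At each hub, assign the units of outgoing demand to distinct source leaves of that hub by a uniform injection, keeping their destinations. Then $\tilde D$ is a 0/1 matrix with at most one nonzero entry per row.

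The required distribution is that of $\tilde D$ for $D\sim P$. Route each source leaf to its hub and continue as in $\mathcal R^*$. This proves part 1.

Now fix a $\beta$-safe ingress-adaptive policy. Define a configuration $\mathcal R$ on the pair of a route $p$, with source hub $a$, in three steps:

1. Choose a uniform source leaf of $a$.
2. Draw the path that this leaf uses when its row consists of one unit to the destination of $p$.
3. Delete the first link of that path.

In $\tilde D$, each unit sits at a uniform leaf, and that leaf sees exactly this row. So on every link other than a source-leaf link, the policy's expected load under $\tilde D$ equals $f_e(\mathcal R,D)$. By convexity of the maximum, its expected MLU on $\tilde D$ is at least $\mathcal L(\mathcal R,D)$.

Every realization of $\tilde S^p$ has optimum at most 1, by Lemma 3. Safety therefore gives $\mathcal L(\mathcal R,S^p)\le\beta$ for all $p$. The proof of Theorem 1 used only these inequalities. Hence $\mathcal R$ satisfies (1), and so does the policy. ∎

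## B The Trade-off for a Forecast

### B.1 Upper Bound

We use two results about an $n$-point metric $d$.

**Hierarchical partitions [9].** There is a random sequence of partitions $(\mathcal P_j)_{j\in\mathbb Z}$ in which $\mathcal P_j$ refines $\mathcal P_{j+1}$, every part of $\mathcal P_j$ has diameter at most $2^j$, and for all $u,v$,
$$\mathbb E\sum_{j:\ \mathcal P_j\text{ separates }u,v}2^j=O(\log n)\,d(u,v).$$

**Labels [10].** There are random sets $\Lambda(v)$, each of expected size $O(kn^{1/k})$, such that every two points $x,y$ have some $w\in\Lambda(x)\cap\Lambda(y)$ with
$$d(x,w)+d(w,y)\le(2k-1)\,d(x,y).$$
In the terminology of [10], $\Lambda(v)$ is the bunch of $v$ together with its pivots.

Let $W_e(\mathcal R)=\max\{f_e(\mathcal R,D):\mathrm{OPT}(D)\le1\}$. This is a convex, continuous function of $\mathcal R$. The competitive ratio of $\mathcal R$ equals $\max_eW_e(\mathcal R)/c_e$.

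**Lemma 5.** *Let $\ell$ be positive link lengths with $\sum_ec_e\ell_e=1$, let $d$ be their shortest-path metric, and let $0<\gamma\le1/(4k)$. Some configuration $\mathcal R$ gives each pair $(u,v)$ a path of length at most $(2k-1+6k\gamma)\,d(u,v)$ and satisfies*
$$\sum_e\ell_eW_e(\mathcal R)\le K,$$
*where $K=O(k^2\gamma^{-1}n^{1/k}\log n)$ does not depend on $\ell$.*

*Proof.* Write $c(\partial S)$ for the capacity leaving a set $S$. By averaging, fix partitions with
$$\sum_j2^j\sum_{S\in\mathcal P_j}c(\partial S)=O(\log n). \tag{5}$$
Choose a representative in each part, and let $\rho_j(u)$ represent the part of $\mathcal P_j$ that contains $u$. For small enough $j$ we have $\rho_j(u)=u$. Fix one shortest path between every two nodes, and draw the labels.

*Menus.* A part $S\in\mathcal P_j$ with representative $x$ owns the following shortest paths:

- The path from $x$ to the representative of its parent in $\mathcal P_{j+1}$. Its length is at most $2^{j+1}$.
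- The path from $x$ to each $w\in\Lambda(x)$ with $d(x,w)\le4k2^j/\gamma$.

*Routing.* For a pair $(u,v)$, choose $i$ with $2^i\le\gamma\, d(u,v)<2^{i+1}$. Then $\mathcal P_j$ separates $u$ and $v$ for every $j\le i$. Put $x=\rho_i(u)$ and $y=\rho_i(v)$, and take their common label $w$ from above.

Walk from $u$ through its successive representatives to $x$, then to $w$, then to $y$, and then down through the representatives of $v$. The first and last portions each have length at most $2^{i+1}\le2\gamma\,d(u,v)$. The middle portion has length at most
$$(2k-1)(1+2\gamma)\,d(u,v)\le2k\,d(u,v)<4k2^i/\gamma .$$
So both of its halves are on the menus, and the total length is at most $(2k-1+6k\gamma)\,d(u,v)$. Shortening the walk to a simple path increases neither its length nor any load.

*Loads.* A pair uses an entry on the menu of $S$ at most once, and only if exactly one of its ends lies in $S$. When $\mathrm{OPT}(D)\le1$, such pairs have total demand at most $c(\partial S)$. Hence $W_e(\mathcal R)$ is at most the sum of $c(\partial S)$ over all menu entries that contain $e$. Writing $x_S$ for the representative of $S$,
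$$\sum_e\ell_eW_e(\mathcal R)\le\sum_j\sum_{S\in\mathcal P_j}c(\partial S)\,2^j\Big(2+\frac{4k\,|\Lambda(x_S)|}\gamma\Big).$$
By (5), the expectation of the right side over the labels is $O(k^2\gamma^{-1}n^{1/k}\log n)$. Fix labels for which it is at most its expectation. ∎

**Proof of Theorem 3.** We may assume $\mathrm{OPT}(\hat D)=1$. Take $\gamma=\varepsilon/(12k)$ in Lemma 5, and define
$$\Phi_e(\mathcal R)=\frac1{c_e}\Big(f_e(\mathcal R,\hat D)+\frac{\varepsilon}{2K}W_e(\mathcal R)\Big).$$

Let $y$ be a positive probability vector on the links, and put $\ell_e=y_e/c_e$. Since $\hat D$ can be routed within the capacities, $\sum_{u,v}\hat D_{uv}\,d(u,v)\le1$. The configuration of Lemma 5 therefore satisfies
$$\sum_ey_e\Phi_e(\mathcal R)\le\Big(2k-1+\frac\varepsilon2\Big)+\frac\varepsilon2 .$$
By continuity, $\min_{\mathcal R}\sum_ey_e\Phi_e(\mathcal R)\le2k-1+\varepsilon$ for every probability vector $y$.

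Configurations form a compact convex set, and each $\Phi_e$ is convex. The minimax theorem gives one $\mathcal R$ with $\Phi_e(\mathcal R)\le2k-1+\varepsilon$ for all $e$. The first term of $\Phi_e$ gives the bound on $\hat D$. The second gives
$$W_e(\mathcal R)/c_e\le4kK/\varepsilon=O(k^4\varepsilon^{-2}n^{1/k}\log n).\qquad∎$$

### B.2 Lower Bound

**Proof of Theorem 4.** While some component of the given graph has a cut with fewer than $\lambda$ edges, delete that cut. At most $(\lambda-1)(n-1)$ edges are deleted, so a $\lambda$-edge-connected component with at least one edge remains. Use it as the network, with unit capacities.

Let $\hat D$ have one unit between the ends of each link, in one direction. Then $\mathrm{OPT}(\hat D)=1$. Let $\theta$ be the average fraction of these demands that $\mathcal R$ sends directly. Every other path between the ends of a link has at least $2k+1$ links. Averaging the loads gives
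$$\theta+(1-\theta)(2k+1)\le2k+1-\varepsilon,$$
so $\theta\ge\varepsilon/(2k)$.

Choose a pair that sends at least this fraction directly, and give it alone a demand of $\lambda$. By Menger's theorem the optimal MLU is at most 1. Under $\mathcal R$, the direct link carries at least $\varepsilon\lambda/(2k)$. ∎

## C Traffic Among Few Sites

**Proof of Proposition 5.** Let $A$ be the set of sites and let $Q=\mathrm{ae}(T)$. Links to leaves outside $A$ carry the same load in every configuration, so we treat the traffic of a site's leaves as traffic of the site. Call the edges of the complete graph on $A$ *virtual links*.

*Emulating links.* Orient $E$ arbitrarily. An *emulation* assigns each $e\in E$ a signed flow $\tau_e$ on the virtual links. We require that, along every path between sites $a$ and $b$, the signed sum of the $\tau_e$ is a unit $a$–$b$ flow. A convex combination of emulations is an emulation.

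Fix positive lengths $\ell$ with metric $d$. Give the zero-sum vectors in $\mathbb R^A$ the transportation norm, which is the least $d$-cost of a virtual flow with the given divergence. For a fixed site $a_0$, the map $a\mapsto\mathbf 1_a-\mathbf 1_{a_0}$ is 1-Lipschitz. Extend it to a $Q$-Lipschitz map $\psi$ on $V$.

For $e=(u,v)$, let $\tau_e$ be a cheapest flow with divergence $\psi(u)-\psi(v)$. This is an emulation, and $\tau_e$ costs at most $Q\ell_e$. For each virtual link $xy$, send $\sum_ec_e|\tau_e(xy)|$ units along a shortest $x$–$y$ path in $G$. The total $\ell$-cost is at most $Q\sum_ec_e\ell_e$.

This is possible for every positive $\ell$. By the separating hyperplane theorem, some convex combination of the resulting load vectors is at most $(Q+1)c$. Averaging with its coefficients gives an emulation $\bar\tau$ and numbers
$$\omega_{xy}\ge\sum_ec_e|\bar\tau_e(xy)|.$$
It also gives a path distribution for each virtual link, such that sending $\omega_{xy}$ on every virtual link at once has MLU at most $Q+1$ in $G$.

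*The new configuration.* Consider a site-to-site pair with sites $a\ne b$. Replace each link on its paths in $\mathcal R$ by $\pm\bar\tau_e$. Decompose the resulting unit virtual flow into simple paths, discarding cycles.

Let $\phi_{ab}$ be the value of a maximum $a$–$b$ flow in $G$. Call one of these virtual paths *thin* if it contains a link with $\omega_{xy}<\phi_{ab}/T^4$. Send the traffic of thin paths in proportion to a maximum $a$–$b$ flow. Send the remaining traffic using the path distributions of its virtual links, and shorten all walks to simple paths. Pairs that are not site-to-site use Räcke's routing. This defines $\mathcal R'$.

*Loss.* Let $D$ be supported on site-to-site pairs, with $\mathcal L(\mathcal R,D)=1$. Before thin paths are moved, each virtual link carries at most $\omega_{xy}$. The traffic that stays on virtual links thus contributes utilization at most $Q+1$.

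Between sites $a$ and $b$, thin paths carry at most $T^2\cdot\phi_{ab}/T^4$ in total, which contributes utilization at most $T^{-2}$. Summing over pairs of sites gives $\mathcal L(\mathcal R',D)\le Q+2$.

*Competitive ratio.* Let $\mathrm{OPT}(D)\le1$. The total demand between sites $a$ and $b$ is at most $\phi_{ab}$. It uses the virtual link $xy$ only if $\phi_{ab}\le T^4\omega_{xy}$, so $xy$ carries at most $T^6\omega_{xy}$. The traffic sent along maximum flows contributes utilization at most $T^2$, and the other pairs contribute $O(\log n)$. The ratio is at most
$$T^6(Q+1)+T^2+O(\log n)=O(T^6\log n).\qquad∎$$
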